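# Exact Synchronization on Sparse Graphs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connection-aware Tikhonov smoothing has been used to solve the spectral relaxation of synchronization. We show that it also solves the unrelaxed, non-convex problem. Suppose that the dual certificate of an orthogonal synchronization problem dominates a constant multiple of the graph Laplacian. Then polylogarithmically many smoothings, along connections that the algorithm builds itself, give the global minimizer to precision $\delta$. The total cost is $|\mathcal E|\,\mathrm{polylog}(n/\delta)$ on a graph with $n$ nodes and edge set $\mathcal E$, without any assumption on its spectral gap and without an initial guess. The hypothesis holds for all weakly inconsistent connections. It also holds under random noise of size $\sigma$ when $\sigma^2R\log n$ is small, where $R$ is the largest effective resistance. On graphs of bounded degree, this is within a factor $\sqrt{\log n}$ of the noise level at which recovery becomes impossible.

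## Introduction

In many estimation problems, each edge $\{u,v\}$ of a graph carries an orthogonal matrix $\psi_{uv}\in O(d)$ that says how the data at its two ends should be compared. Such a family $\Psi$ is a *connection*, and it defines a *connection Laplacian* $\mathsf L_\Psi$. Jaquard, Amblard, Barthelmé and Tremblay [1] study two problems attached to this operator for planar rotations, and approach the second by iterating the first.

**Tikhonov smoothing.** Given a signal $g$ and $q>0$, one computes $q(\mathsf L_\Psi+q\mathsf I)^{-1}g$. This can be estimated with random spanning forests [1], or computed to high precision in nearly linear time on any graph [2].

**Synchronization.** One looks for the assignment that agrees best with the connection:

$$\min_{Z\in O(d)^{\mathcal V}}\ \sum_{\{u,v\}\in\mathcal E}w_{uv}\,\|Z_u-\psi_{uv}Z_v\|^2. \tag{1}$$

Planar rotations give angular synchronization [3], and $d=3$ gives rotation averaging. The problem is NP-hard in general, since $d=1$ contains Max-Cut. In [1] it is replaced by its spectral relaxation, which is solved by repeated smoothing. That paper singles out grids, geometric graphs and graphs with bottlenecks as the cases where smoothing should outperform local iterations.

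The bottom eigenvector is not the minimizer of (1), however. The minimizer can often be obtained from a semidefinite relaxation, but on these graphs each standard route to a fast solver has a defect.

- Local iterations move information by one edge per step.
- Laplacian-preconditioned iterations are only known to converge quickly near the solution.
- Nearly-linear-time semidefinite solvers depend polynomially on the inverse accuracy, and high accuracy is needed. On a cubic grid with noise of size $\sigma$, the minimum of (1) has order $\sigma^2n$. Twisting the minimizer by half a turn from one face to the opposite face costs only $O(n^{1/3})$.

### Our contributions

We reduce Problem (1) itself to a polylogarithmic number of smoothings. Informally, we prove the following (see Theorem 2.1 and Corollary 3.4).

**Theorem.** *On every connected graph, the global minimizer of (1) can be computed to precision $\delta$ in time $|\mathcal E|\,\mathrm{polylog}(n/\delta)$, provided that its dual certificate dominates a constant multiple of the graph Laplacian. This is the case for weakly inconsistent connections and, with high probability, under random noise with $\sigma^2R\log n\le c$.*

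**The algorithm.** The natural preconditioner for (1) is the graph Laplacian written in the frame of the minimizer, which is unknown. We smooth instead along a connection read off the current iterate. The two Laplacians need not be spectrally close, but they are interchangeable on *bounded* signals. The main task is therefore to find a descent direction that is bounded at every node. Smoothing contracts the supremum norm, so a dyadic family of smoothings turns this task into a diagonal rescaling problem. We solve that problem in polylogarithmically many rounds.

**The range of noise.** On a cubic grid, our result covers noise of size $c/\sqrt{\log n}$. For comparison, [1] ensures weak inconsistency by taking noise of size $\pi/(2n)$. The general-graph condition of [7] for exactness of the relaxation requires noise of order $n^{-7/6}$ on this grid.

The exponents of our logarithms are large. The result concerns complexity, and we make no claim of practical speed.

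### Related Work

On complete graphs, the semidefinite relaxation is exact, and a power iteration finds the minimizer, up to nearly optimal noise levels [4, 5]. For general graphs, exactness has been proved under conditions involving the spectral gap [6, 7]. Low-rank factorizations [8] with a growing number of columns [9] are used in certifiable solvers [10]. Their landscape is understood in terms of the ordinary condition number of the certificate [11], which is polynomially large on grids. Laplacian-preconditioned iterations converge linearly near a solution [12]. Fast semidefinite solvers with polynomial dependence on the accuracy include [13, 14]. Effective resistances give the Cramér–Rao bound [15], and weak recovery on grids is settled in [16]. To our knowledge, no nearly-linear-time algorithm for the minimizer of (1) was known at our noise levels, even on the cubic grid.

We borrow several ideas. Appending columns along directions of negative curvature comes from [8, 9]. Multilevel decompositions are classical [17], and one that respects the supremum norm is used for matrix scaling in [18]. Our rescaling computes a Grothendieck–Pietsch factorization, as in [19], by a filter in the spirit of [20]. The analysis of random noise combines Pisier's Gaussian rotation [21] with a nonlinear version of the variance bound for random circulations in [22].

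### Organisation of the Paper

Section 1 recalls connection Laplacians and defines the margin of a connection. Section 2 presents the algorithm. Section 3 bounds the margin under weak inconsistency and under random noise. All proofs are in the Supplementary Material.

## 1. Background

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple connected graph with $n\ge2$ nodes and weights $w_e\in[1,W]$. The dimension $d$ is fixed, and positive constants $c,C$ depend only on $d$. Costs count real arithmetic operations, Gaussian samples and decompositions of $d\times d$ matrices.

### 1.1 Connection Laplacian and Smoothing

A *signal* $F$ is a family of $d\times p$ matrices $(F_u)_{u\in\mathcal V}$, also seen as an $nd\times p$ matrix. The number $p$ of columns is arbitrary. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|F\|_\infty=\max_u\|F_u\|$. For a symmetric matrix $\mathsf M$, we set $\mathsf M[F,G]=\operatorname{tr}(F^\top\mathsf MG)$ and $\mathsf M[F]=\mathsf M[F,F]$.

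A connection satisfies $\psi_{vu}=\psi_{uv}^\top$, and its Laplacian is given by

$$\mathsf L_\Psi[F]=\sum_{\{u,v\}\in\mathcal E}w_{uv}\|F_u-\psi_{uv}F_v\|^2 .$$

We write $\mathsf L$ for the Laplacian of the trivial connection. The smoothing operator $\mathsf K_q=q(\mathsf L_\Psi+q\mathsf I)^{-1}$ of any connection has the following properties.

**(P1)** $\|\mathsf K_qG\|_\infty\le\|G\|_\infty$. This can be read from the Feynman–Kac formula of [1]. For a direct proof, let $F=\mathsf K_qG$. At a node $u$ maximizing $\|F_u\|$, with weighted degree $d_u$, we have $(d_u+q)\|F_u\|\le q\|G_u\|+d_u\|F_u\|$.

**(P2)** (Kyng, Lee, Peng, Sachdeva and Spielman [2].) For $\zeta\in(0,1/2)$, one can construct with probability $1-\zeta$ a symmetric linear operator $\widetilde{\mathsf K}$ such that $(1-\zeta)\mathsf K_q\preceq\widetilde{\mathsf K}\preceq(1+\zeta)\mathsf K_q$. Constructing it and applying it to a vector each cost $|\mathcal E|\,\mathrm{polylog}(n/\zeta)$.

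### 1.2 Certificates and the Margin

For $Z\in O(d)^{\mathcal V}$, let $\mathsf L_Z$ be the Laplacian of the coherent connection $(Z_uZ_v^\top)$.

**Definition 1.1.** The connection $\Psi$ has *margin* $\alpha\in(0,1]$ if there are $Z\in O(d)^{\mathcal V}$ and a symmetric block-diagonal matrix $\Lambda$ such that $\mathsf S=\mathsf L_\Psi-\Lambda$ satisfies

$$\mathsf SZ=0,\qquad \mathsf S\succeq\alpha\,\mathsf L_Z .$$

With $\alpha=0$, this would be the usual dual certificate of the semidefinite relaxation. Every certificate whose kernel has dimension $d$ has a positive margin. A coherent connection has margin $1$ on any graph, however small its spectral gap.

A *lifted assignment* is a signal $Y$ with $Y_uY_u^\top=I$ for all $u$. Since $\Lambda[Y]=\operatorname{tr}\Lambda$ for every such $Y$, its excess cost is

$$\mathcal D(Y):=\mathsf L_\Psi[Y]-\mathsf L_\Psi[Z]=\mathsf S[Y]\ \ge\ \alpha\,\mathsf L_Z[Y]. \tag{2}$$

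Hence $Z$ is the unique minimizer of (1), up to a global orthogonal transformation. An upper bound on $\mathsf S$ holds automatically.

**Lemma 1.2.** *In Definition 1.1, $\mathsf S\preceq C_0\mathsf L_Z$ with $C_0=2^dd!$.*

## 2. Exact Synchronization by Repeated Smoothing

We can now state our main result. Fix a node $o\in\mathcal V$.

**Theorem 2.1.** *Let $\Psi$ have margin $\alpha$, with minimizer $Z$. Let $\delta\in(0,1)$ and $\ell=\log(4nW/(\alpha\delta))$. Given $\mathcal G,\Psi,\alpha$ and $\delta$, Algorithm 2 returns, with probability at least $1-\delta$, an assignment $\widehat Z\in O(d)^{\mathcal V}$ such that*

$$\max_u\|\widehat Z_u-Z_uZ_o^\top\|\le\delta .$$

*It uses $(\ell/\alpha)^{O(1)}$ smoothings along connections on $\mathcal G$. When these are computed by (P2), its total cost is $|\mathcal E|\,(\ell/\alpha)^{O(1)}$.*

Each stage of the algorithm starts from a lifted assignment $Y$ and a bound $\tau\ge\mathcal D(Y)$, with $\tau>0$. We set $b=\tau/\alpha$ and describe one stage.

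### 2.1 Bounded Descent Directions

Let $U_{uv}$ be an orthogonal matrix closest to $Y_uY_v^\top$, chosen so that $U_{vu}=U_{uv}^\top$. This is the connection along which we smooth. It defines the norm

$$\|F\|_Y=\|F\|_\infty+\big(\mathsf L_U[F]/b\big)^{1/2}.$$

Let $\Lambda(Y)$ be block-diagonal, its $u$-th block being the symmetric part of $(\mathsf L_\Psi Y)_uY_u^\top$. Set

$$\mathsf A=\Lambda(Y)-\mathsf L_\Psi .$$

A signal $F$ with $\|F\|_\infty\le1$ can be appended to $Y$, giving the lifted assignment

$$(Y\oplus F)_u=\big((I-F_uF_u^\top)^{1/2}\,Y_u,\ \ F_u\big).$$

None of these constructions requires knowing $Z$.

**Proposition 2.2.** *For every signal $F$:*

1. $\mathsf A[Z]=\mathcal D(Y)$ *and* $\|Z\|_Y\le\sqrt d+2$;
2. $|\mathsf A[F]|\le9C_0b\,\|F\|_Y^2$;
3. *if $\|F\|_Y\le1/2$, then* $\mathcal D(Y\oplus F)\le\mathcal D(Y)-\mathsf A[F]+34C_0b\,\|F\|_Y^4$.

Thus a direction with a large ratio $\mathsf A[F]/\|F\|_Y^2$ exists, and any such direction makes progress. An eigenvector computation need not find one, because an eigenvector may be concentrated on a few nodes.

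### 2.2 A Ladder of Smoothings

Let $q_j=2^jb/n$, and let $J\ge1$ be the least integer with $q_J\ge2nW$. From now on, $\mathsf K_q$ is the smoothing along $U$. To signals $y=(y^0,\dots,y^J)$ we associate

$$\mathsf Py=\sum_{j<J}\mathsf K_{q_j}y^j+y^J .$$

We view $y$ as a matrix with $\bar n=nd(J+1)$ rows $y_i$. Let $\mathsf Q$ be the diagonal matrix equal to $q_j/b=2^j/n$ on level $j$, and put

$$\|y\|_\star^2=\mathsf Q[y]+\max_i\|y_i\|^2. \tag{3}$$

**Proposition 2.3.** *For all $y$, $\|\mathsf Py\|_Y\le C(J+1)\|y\|_\star$. Conversely, every signal $F$ can be written as $\mathsf Py$ with $\|y\|_\star\le C\|F\|_Y$.*

The benefit of this change of variables is that setting rows of $y$ to zero can only decrease $\|y\|_\star$. The same operation on $F$ can greatly increase its energy.

### 2.3 Finding a Bounded Direction

Algorithm 1 looks for a direction in which a quadratic form is large, and deletes its heavy rows. If the remainder is still a good direction, it stops. Otherwise, it makes the heavy rows more expensive.

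> **Algorithm 1** (Filter).
>
> *Input:* a symmetric $\bar n\times\bar n$ matrix $\mathsf B$, a diagonal $\Delta\succ0$, $\epsilon\in(0,1/4]$, $M>0$, and an integer $k$.
>
> Set $\zeta=2^{-12}\epsilon^3$, $\kappa=\epsilon^{-1}\log(\bar n/\zeta)$ and $\mu=\zeta/(5\kappa)$. Let $p$ be a Taylor polynomial of $e^{\kappa s/2}$, of degree $O(\kappa)$, with $\frac12e^{\kappa s}\le p(s)^2\le2e^{\kappa s}$ on $[-1,1]$.
>
> Repeat $\lceil5\kappa/\zeta^2\rceil$ times:
>
> 1. Let $\widetilde{\mathsf B}=\Delta^{-1/2}\mathsf B\Delta^{-1/2}$. Draw a standard Gaussian $\bar n\times k$ matrix $G$, and set $x=p(\widetilde{\mathsf B})G/\|p(\widetilde{\mathsf B})G\|$.
> 2. Let $T=\{i:\|x_i\|^2>M\Delta_{ii}\}$. Let $y$ be $\Delta^{-1/2}x$ with the rows in $T$ set to zero.
> 3. If $\mathsf B[y]\ge\epsilon/2$, output $y$ and stop.
> 4. Multiply $\Delta_{ii}$ by $(1-\mu)^{-2}$ for all $i\in T$.
>
> Output the current matrix $\Delta$, denoted $\Delta'$.

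**Lemma 2.4.** *Suppose that $\pm\mathsf B\preceq\Delta$. Except with probability $C\bar ne^{-ck}$ per round, Algorithm 1 outputs one of the following:*

- *(a) a matrix $y$ with $\Delta[y]\le1$, $\max_i\|y_i\|^2\le M$ and $\mathsf B[y]\ge\epsilon/2$;*
- *(b) a diagonal $\Delta'\succeq\Delta$ with $\mathsf B\preceq2\epsilon\Delta'$ and $\operatorname{tr}(\Delta'-\Delta)\le2^{14}\epsilon^{-3}/M$.*

A logarithmic number of calls to the filter gives the search procedure that we need.

**Proposition 2.5.** *Let $\mathsf Q\succeq\mathsf I/\bar n$ be diagonal, let $\|\cdot\|_\star$ be given by (3), and let $\gamma,\delta'\in(0,1)$. Suppose that $|\mathsf B[y]|\le\|y\|_\star^2$ for all $y$, and that $\mathsf B[y_*]\ge\gamma\|y_*\|_\star^2$ for some $y_*\ne0$. With probability $1-\delta'$, one can find $y\ne0$, with $k=O(\log(\bar n/(\gamma\delta')))$ columns, such that*

$$\mathsf B[y]\ge c\,(\gamma/\log\bar n)^4\,\|y\|_\star^2 .$$

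*On any input, the procedure makes $k(\gamma^{-1}\log\bar n)^{O(1)}$ products of $\mathsf B$ with a vector, and $O(\bar n)$ other operations per product.*

### 2.4 The Complete Algorithm

The constants $C_1,c_1,c_2$ below are fixed in the proof of Theorem 2.1.

> **Algorithm 2** (Exact synchronization).
>
> 1. Set $Y_u=I$ for all $u$, $\tau=4dW|\mathcal E|$ and $t=c_2(\alpha/\ell^3)^2$.
> 2. While $\tau>\alpha\delta^2/(4n)$:
>    - Form $U$, $\mathsf A$ and $\mathsf P$. Run the search of Proposition 2.5 on $\mathsf B=\mathsf P^\top\mathsf A\mathsf P/(C_1\ell^2b)$, with $\gamma=c_1\alpha/\ell^2$.
>    - If it returns $y$ with $\mathsf Py\neq0$, set $F=t\,\mathsf Py/\|\mathsf Py\|_Y$. Replace $Y$ by $Y\oplus F$ if this decreases $\mathsf L_\Psi[Y]$.
>    - Set $\tau\leftarrow(1-t^4)\tau$.
> 3. For each $u$, output an orthogonal matrix $\widehat Z_u$ closest to $Y_uY_o^\top$.

The matrix $\mathsf B$ is never formed. A product with it takes $2J$ smoothings and one sparse multiplication.

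## 3. Connections with a Constant Margin

### 3.1 Weak Inconsistency

Let $d=2$, and let $\psi_{uv}$ be the rotation of angle $\theta_{uv}$. The exact forest sampler used in [1] requires the following condition, where $\theta_C$ is the total angle along a simple cycle $C$.

**Condition 3.1.** For every cycle $C$ of $\mathcal G$, $\cos\theta_C\ge0$.

**Proposition 3.2.** *Under Condition 3.1, $\Psi$ has margin $1/11$ for any positive weights, and the minimizer can be taken to consist of rotations.*

So wherever that sampler is exact, the unrelaxed problem can be solved in nearly linear time.

### 3.2 Random Noise

Let $\mathcal G$ be unweighted, and let $R$ be the largest effective resistance between two nodes. Fix an orientation of the edges and a ground truth $Z^\circ\in O(d)^{\mathcal V}$. Suppose that

$$\psi_{uv}=Z^\circ_u\,N_{uv}\,Z_v^{\circ\top},\qquad N_{uv}=\nu(\xi_{uv})\in O(d). \tag{4}$$

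Here the $\xi_e$ are independent standard Gaussian vectors, and $\nu$ is $C^1$ and $\sigma$-Lipschitz. We assume that the law of $N_e$ is invariant under conjugation by $O(d)$. Then $\mathbf EN_e=\rho I$, and we assume that $\rho\ge1/2$.

This covers the model of [1], in which the angular errors are uniform on $[-\eta,\eta]$, for $\eta\le\pi/2$ and with $\sigma\le2\eta$. It also covers wrapped Gaussian noise on $SO(d)$ of sufficiently small variance.

**Theorem 3.3.** *If $\sigma^2R\log n\le c$, then with probability at least $1-n^{-10}$ the connection (4) has margin $1/4$. On the same event, its minimizer, normalized by $Z_o=Z_o^\circ$, satisfies $\|Z-Z^\circ\|_\infty\le C\sigma\sqrt{R\log n}$.*

In particular, $Z$ consists of rotations whenever $Z^\circ$ does. Combining these results with Theorem 2.1 gives the following.

**Corollary 3.4.** *Under Condition 3.1, or on the event of Theorem 3.3, the global minimizer of (1) is computed to precision $\delta$, with probability $1-\delta$, in time $|\mathcal E|\,\mathrm{polylog}(nW/\delta)$.*

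On cubic grids $R=O(1)$, which allows $\sigma=c/\sqrt{\log n}$. On square grids $R=O(\log n)$, which allows $\sigma=c/\log n$.

**Remark 3.5.** Up to the logarithm, no estimator tolerates more noise. This follows from a classical spin-wave argument (compare [16]). Take wrapped Gaussian angular errors of standard deviation $\eta$. Let $u,v$ be at resistance $R$, and let $h$ be the harmonic function with $h_u=1$ and $h_v=0$. The laws of the observations under the angles $\omega$ and $\omega+\pi h$ have relative entropy at most $\pi^2/(2\eta^2R)$. So if $\eta^2R\to\infty$, the difference $\omega_u-\omega_v$ cannot be distinguished from its antipode.

## 4. Conclusion and Perspectives

When the margin is constant, exact synchronization costs as much as Tikhonov smoothing, up to polylogarithmic factors. This holds on every graph and in every fixed dimension. Three questions remain.

1. Can the exponents be lowered enough to give a competitive solver?
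2. Can the forest estimators of [1] replace the high-precision smoothings? They also contract the supremum norm, but we have not controlled the energy of their output.
3. On grids in dimension three or more, weak recovery is possible at small constant noise [16]. Can the minimizer still be computed in nearly linear time in that regime?

## References

1. H. Jaquard, P.-O. Amblard, S. Barthelmé, N. Tremblay, *Random multi-type spanning forests for synchronization on sparse graphs*, arXiv:2403.19300.
2. R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. Spielman, *Sparsified Cholesky and multigrid solvers for connection Laplacians*, STOC, 2016.
3. A. Singer, *Angular synchronization by eigenvectors and semidefinite programming*, arXiv:0905.3174.
4. A. Bandeira, N. Boumal, A. Singer, *Tightness of the maximum likelihood semidefinite relaxation for angular synchronization*, arXiv:1411.3272.
5. Y. Zhong, N. Boumal, *Near-optimal bounds for phase synchronization*, arXiv:1703.06605.
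6. A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin, *Rotation averaging and strong duality*, arXiv:1705.01362.
7. A. McRae, N. Boumal, *Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs*, arXiv:2307.02941.
8. S. Burer, R. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Program., 2003.
9. N. Boumal, *A Riemannian low-rank method for optimization over semidefinite matrices with block-diagonal constraints*, arXiv:1506.00575.
10. D. Rosen, L. Carlone, A. Bandeira, J. Leonard, *SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group*, Int. J. Robot. Res., 2019.
11. S. Ling, *Local geometry determines global landscape in low-rank factorization for synchronization*, arXiv:2311.18670; see also arXiv:2601.20292.
12. Y. Tian, J. How, *Spectral sparsification for communication-efficient collaborative rotation and translation estimation*, IEEE Trans. Robot., 2024.
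13. S. Arora, S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, STOC, 2007.
14. Z. Allen-Zhu, Y. T. Lee, L. Orecchia, *Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver*, arXiv:1507.02259.
15. N. Boumal, A. Singer, P.-A. Absil, V. Blondel, *Cramér–Rao bounds for synchronization of rotations*, Inf. Inference, 2014.
16. E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava, *Group synchronization on grids*, arXiv:1706.08561.
17. J. Bramble, J. Pasciak, J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 1990.
18. M. Cohen, A. Mądry, D. Tsipras, A. Vladu, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, FOCS, 2017.
19. J. Tropp, *Column subset selection, matrix factorization, and eigenvalue optimization*, SODA, 2009.
20. Y. Dong, S. Hopkins, J. Li, *Quantum entropy scoring for fast robust mean estimation and improved outlier detection*, NeurIPS, 2019.
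21. G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, 1986.
22. A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian, Y. Zhao, *Eulerian graph sparsification by effective resistance decomposition*, arXiv:2408.10172.
23. J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 2012.

# Supplementary Material

*Passing to the frame of $Z$* means replacing $\psi_{uv}$ by $Z_u^\top\psi_{uv}Z_v$ and every signal $F_u$ by $Z_u^\top F_u$. This preserves the quadratic forms above and the norm $\|\cdot\|_Y$. Afterwards $Z_u=I$ and $\mathsf L_Z=\mathsf L$.

## A. Proofs of Lemma 1.2 and Proposition 2.2

We work in the frame of $Z$.

**Upper bound on the certificate.** Conjugate all blocks of $\mathsf S$ by the same signed permutation matrix, and average over the $C_0$ such matrices. The average annihilates constant signals, and its off-diagonal blocks are $-w_{uv}d^{-1}\operatorname{tr}(\psi_{uv})I$. It is therefore a scalar Laplacian with real weights at most $w_{uv}$, so it is dominated by $\mathsf L$. Each term of the average is positive semidefinite, and $\mathsf S$ is one of them. Hence $\mathsf S\preceq C_0\mathsf L$. ∎

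By the Cauchy–Schwarz inequality, it follows that

$$|\mathsf S[F,G]|\le C_0\,\mathsf L[F]^{1/2}\mathsf L[G]^{1/2}. \tag{5}$$

**Comparing the two Laplacians.** By (2), $\mathsf L[Y]\le b$. Since $U_{uv}$ is at least as close to $Y_uY_v^\top$ as $I$ is,

$$\|U_{uv}-I\|\le2\|Y_uY_v^\top-I\|=2\|(Y_u-Y_v)Y_v^\top\|\le2\|Y_u-Y_v\|. \tag{6}$$

Thus $\mathsf L_U[Z]\le4b$, which gives $\|Z\|_Y\le\sqrt d+2$. The triangle inequality also gives, for every $F$,

$$\mathsf L[F]^{1/2}\le\mathsf L_U[F]^{1/2}+2\sqrt b\,\|F\|_\infty\le2\sqrt b\,\|F\|_Y. \tag{7}$$

**The form $\mathsf A$.** As $Y_uY_u^\top=I$, the $u$-th block of $\Lambda(Y)-\Lambda$ is the symmetric part of $(\mathsf SY)_uY_u^\top$. Put $h_u=F_uF_u^\top$ and take products node by node. Then

$$\mathsf A[F]=\mathsf S[hY,Y]-\mathsf S[F]. \tag{8}$$

Taking $F=Z$ gives $\mathsf A[Z]=\mathsf S[Y]$, which proves item 1.

Node-wise products satisfy

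$$\mathsf L[GG']^{1/2}\le\max_u\|G_u\|_{\rm op}\,\mathsf L[G']^{1/2}+\max_u\|G'_u\|_{\rm op}\,\mathsf L[G]^{1/2}.$$

Let $t=\|F\|_Y$. With (7), this rule gives

$$\|h\|_\infty\le t^2,\qquad\mathsf L[h]^{1/2}\le4t^2\sqrt b,\qquad\mathsf L[hY]^{1/2}\le5t^2\sqrt b .$$

By (5), (7) and (8), $|\mathsf A[F]|\le(5+4)C_0bt^2$. This is item 2.

**The step.** Let $t\le1/2$ and $g=I-(I-h)^{1/2}$, so that $2g=h+g^2$. The function $1-\sqrt{1-s}$ vanishes at $0$ and is $1$-Lipschitz on $[0,1/4]$. A scalar function applied to symmetric matrices keeps its Lipschitz constant in the Frobenius norm. Hence $\|g\|_\infty\le t^2$ and $\mathsf L[g]\le\mathsf L[h]$. The product rule gives

$$\mathsf L[gY]^{1/2}\le5t^2\sqrt b,\qquad\mathsf L[g^2Y]^{1/2}\le9t^4\sqrt b .$$

Finally, by (8),

$$\mathcal D(Y\oplus F)=\mathsf S[Y-gY]+\mathsf S[F]=\mathcal D(Y)-\mathsf A[F]-\mathsf S[g^2Y,Y]+\mathsf S[gY].$$

By (5), the last two terms add up to at most $(9+25)C_0bt^4$. This is item 3. ∎

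## B. Proof of Proposition 2.3

By (P1), $\|\mathsf Py\|_\infty\le(J+1)\sqrt d\,\max_i\|y_i\|$. Since $\lambda q^2/(\lambda+q)^2\le q$ for $\lambda\ge0$, we have $\mathsf L_U[\mathsf K_{q_j}y^j]\le q_j\|y^j\|^2$. Since $\mathsf L_U\preceq2nW\,\mathsf I$, we also have $\mathsf L_U[y^J]\le q_J\|y^J\|^2$. Therefore $\mathsf L_U[\mathsf Py]\le(J+1)\,b\,\mathsf Q[y]$, which proves the first claim.

For the converse, let $G_j=(\mathsf I-\mathsf K_{q_j})F$. The identity $\mathsf K_{2q}-\mathsf K_q=\mathsf K_q(\mathsf I-\mathsf K_{2q})$ telescopes to

$$F=\mathsf K_{q_0}F+\sum_{j<J}\mathsf K_{q_j}G_{j+1}+G_J .$$

So $F=\mathsf Py$ with $y^0=F+G_1$, $y^j=G_{j+1}$ for $0<j<J$, and $y^J=G_J$. By (P1), every row of $y$ has norm at most $3\|F\|_\infty$. For $\lambda\ge0$,

$$\sum_j\frac{q_j\lambda^2}{(\lambda+q_j)^2}\le\sum_j\min\big(q_j,\lambda^2/q_j\big)\le4\lambda ,$$

and hence $\sum_jq_j\|G_j\|^2\le4\mathsf L_U[F]$. We conclude that

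$$b\,\mathsf Q[y]\le2q_0\|F\|^2+2\sum_{j=1}^Jq_j\|G_j\|^2\le2b\|F\|_\infty^2+8\mathsf L_U[F].\qquad\blacksquare$$

## C. Proofs of Lemma 2.4 and Proposition 2.5

**The outputs of the filter.** The matrix $\Delta$ only increases, so $\|\widetilde{\mathsf B}\|_{\rm op}\le1$ in every round. An output $y$ satisfies (a) by construction.

Since $\|x\|=1$, we have $\sum_{i\in T}\Delta_{ii}\le1/M$. Each round therefore increases $\operatorname{tr}\Delta$ by at most $3\mu/M$. Over at most $6\kappa/\zeta^2$ rounds, the total increase is at most $4/(\zeta M)=2^{14}\epsilon^{-3}/M$.

It remains to show that an output $\Delta'$ satisfies $\mathsf B\preceq2\epsilon\Delta'$. Suppose that it does not. Since $\Delta$ increases, we then have $\lambda_{\max}(\widetilde{\mathsf B})>2\epsilon$ in every round and at the end.

**The sketch.** Consider one round. Let $\Phi=\operatorname{tr}e^{\kappa\widetilde{\mathsf B}}$ and $\varrho=e^{\kappa\widetilde{\mathsf B}}/\Phi$. Let $\Pi_-$ be the spectral projector of $\widetilde{\mathsf B}$ on the eigenvalues below $\epsilon$. Then

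$$\operatorname{tr}(\Pi_-\varrho)\le\bar ne^{-\kappa\epsilon}=\zeta,\qquad\widetilde{\mathsf B}\succeq\epsilon\mathsf I-2\Pi_-. \tag{9}$$

For a fixed orthogonal projector $\Pi$, the variable $\|\Pi\,p(\widetilde{\mathsf B})G\|^2$ is a nonnegative combination of independent $\chi^2_k$ variables. It is thus within a factor $2$ of its mean, except with probability $2e^{-ck}$. Apply this to $\mathsf I$, to $\Pi_-$ and to each single-coordinate projector. By the choice of $p$, we obtain

$$\|\Pi x\|^2\le16\operatorname{tr}(\Pi\varrho) \tag{10}$$

for $\Pi=\Pi_-$ and, by summation, for the coordinate projector $\Pi_T$.

**Decrease of the potential.** By (9) and (10), $\widetilde{\mathsf B}[x]\ge\epsilon-32\zeta\ge3\epsilon/4$. The algorithm did not stop, so

$$\epsilon/2>\mathsf B[y]=\widetilde{\mathsf B}[x-\Pi_Tx]\ge\widetilde{\mathsf B}[x]-2\|\Pi_Tx\| .$$

Thus $\|\Pi_Tx\|\ge\epsilon/8$, and (10) gives $\operatorname{tr}(\Pi_T\varrho)\ge2^{-10}\epsilon^2$. The matrices $\varrho$, $\widetilde{\mathsf B}$ and $\Pi_-$ commute, so (9) yields

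$$\operatorname{tr}(\Pi_T\varrho\widetilde{\mathsf B})\ge2^{-10}\epsilon^3-2\zeta=2\zeta .$$

The update replaces $\widetilde{\mathsf B}$ by $(\mathsf I-\mu\Pi_T)\widetilde{\mathsf B}(\mathsf I-\mu\Pi_T)=\widetilde{\mathsf B}+\mathsf E$, where

$$\|\mathsf E\|_{\rm op}\le3\mu,\qquad\operatorname{tr}(\varrho\mathsf E)\le-4\mu\zeta+\mu^2 .$$

We use the Golden–Thompson inequality, and $e^s\le1+s+s^2$ for $|s|\le1$. The new potential $\Phi'$ satisfies

$$\Phi'/\Phi\le\operatorname{tr}(\varrho\,e^{\kappa\mathsf E})\le1-4\kappa\mu\zeta+10\kappa^2\mu^2=1-\tfrac25\zeta^2 .$$

Initially $\Phi\le\bar ne^\kappa\le e^{2\kappa}$, so $\Phi\le1$ after the last round. This contradicts $\lambda_{\max}(\widetilde{\mathsf B})>2\epsilon$ and proves Lemma 2.4. ∎

**First phase of the search.** Start from $\Delta=\mathsf Q$. Since $\|y\|_\star^2\le(1+\bar n)\mathsf Q[y]$, we have $\pm\mathsf B\preceq\beta\Delta$ with $\beta=1+\bar n$.

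While $\beta>16$, run the filter on $\mathsf B/\beta$ and then on $-\mathsf B/\beta$, with $\epsilon=1/4$ and $M=1$, updating $\Delta$ each time. Outcome (a) would give $|\mathsf B[y]|\ge\beta/8>2\ge\|y\|_\star^2$, which is excluded. So both calls end with (b), and $\beta$ can be halved. After $O(\log\bar n)$ calls,

$$\pm\mathsf B\preceq16\Delta,\qquad\Delta\succeq\mathsf Q,\qquad\operatorname{tr}(\Delta-\mathsf Q)\le\Gamma:=C\log\bar n .$$

**Second phase.** Run the filter on $\mathsf B/16$, with $\epsilon=\gamma/(64(\Gamma+1))$ and $M=2^{14}\epsilon^{-3}$. Outcome (b) would give $\operatorname{tr}(\Delta'-\mathsf Q)\le\Gamma+1$, and hence

$$\mathsf B[y_*]\le32\epsilon\,\Delta'[y_*]\le32\epsilon(\Gamma+1)\|y_*\|_\star^2=\tfrac\gamma2\|y_*\|_\star^2 ,$$

contrary to the hypothesis. So the outcome is (a). Then $\mathsf B[y]\ge8\epsilon$ and $\|y\|_\star^2\le1+M$, and the ratio is at least $c\epsilon^4$.

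There are $(\gamma^{-1}\log\bar n)^{O(1)}$ rounds in all, each with $O(k\kappa)$ products by $\mathsf B$. A union bound over the rounds gives the stated probability. ∎

## D. Proof of Theorem 2.1

**The invariant.** We show that $\mathcal D(Y)\le\tau$ throughout. This holds initially, because $\mathcal D(Y)\le\mathsf L_\Psi[Y]\le4dW|\mathcal E|$.

Consider one stage. As $b>\delta^2/(4n)$, we have $J=O(\ell)$ and $\log\bar n=O(\ell)$. The excess never increases, and we will have $t\le1/2$. So there is nothing to prove if $\mathcal D(Y)\le\tau/2$. Assume that $\mathcal D(Y)>\tau/2$.

By Propositions 2.2 and 2.3, we can choose $C_1$ so that $|\mathsf B[y]|\le\|y\|_\star^2$ for all $y$. The same propositions give $y_*$ with $\mathsf Py_*=Z$ and $\|y_*\|_\star\le C$. In particular,

$$\mathsf A[\mathsf Py_*]\ge\tau/4=\alpha b/4. \tag{11}$$

Proposition 2.5 therefore applies with $\gamma=c_1\alpha/\ell^2$, for a suitable $c_1$. By Proposition 2.3, its output satisfies

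$$\mathsf A[\mathsf Py]=C_1\ell^2b\,\mathsf B[y]\ge\chi\,b\,\|\mathsf Py\|_Y^2,\qquad\chi=c\,(\alpha/\ell^3)^4\le1 ,$$

and $\mathsf Py\neq0$ because $\mathsf B[y]>0$. Fix $c_2$ by $t^2=\chi/(35C_0)$. Item 3 of Proposition 2.2 gives

$$\mathcal D(Y\oplus F)\le\tau-35C_0bt^4+34C_0bt^4\le(1-t^4)\tau .$$

The invariant is preserved.

**Rounding.** In the frame of $Z$, (2) gives $\mathsf L[Y]\le\delta^2/(4n)$ at the end. The weights are at least $1$, so the Cauchy–Schwarz inequality along a path gives $\|Y_u-Y_o\|\le\delta/2$. The argument of (6) then yields $\|\widehat Z_u-I\|\le\delta$.

**Cost.** There are $O(\ell/t^4)=(\ell/\alpha)^{O(1)}$ stages. We take $\delta'=e^{-C\ell}$, so that all searches succeed with probability $1-\delta/2$. Each stage appends $O(\ell)$ columns, so $Y$ never has more than $(\ell/\alpha)^{O(1)}$ columns. Computing $U$, $\mathsf A$ and the objective costs $O(|\mathcal E|)$ per column. Each search makes $(\ell/\alpha)^{O(1)}$ products by $\mathsf B$.

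**Inexact smoothings.** In each stage, replace the $\mathsf K_{q_j}$ by the fixed symmetric operators of (P2), with $\zeta=e^{-C\ell}$. Call the resulting map $\widetilde{\mathsf P}$. We have $\|y\|^2\le n\|y\|_\star^2$ and $\|F\|_Y\le e^{O(\ell)}\|F\|$. Hence

$$\|(\widetilde{\mathsf P}-\mathsf P)y\|_Y\le e^{-C'\ell}\|y\|_\star ,$$

where $C'$ can be made as large as we wish.

The argument above uses only two properties of $\mathsf P$: the first inequality of Proposition 2.3, and (11). The first clearly holds for $\widetilde{\mathsf P}$. For the second, polarizing item 2 of Proposition 2.2 gives

$$\mathsf A[\widetilde{\mathsf P}y_*]\ge\mathsf A[Z]-Cbe^{-C'\ell}\ge\tau/4 ,$$

since $\mathsf A[Z]>\tau/2$ and $b\le e^{\ell}\tau$. All the constructions succeed with probability $1-\delta/2$, and each smoothing costs $|\mathcal E|\,\ell^{O(1)}$. ∎

## E. Proof of Proposition 3.2

We identify $\mathbf R^2$ with $\mathbf C$, so that $\psi_{uv}=e^{\iota\theta_{uv}}$.

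**Lifting the angles.** Choose a spanning tree, and a frame in which $\theta=0$ on its edges. By Condition 3.1, the other angles can be taken in $[-\pi/2,\pi/2]$, with $\theta_{vu}=-\theta_{uv}$. We claim that the *real* sum $\theta_C$ lies in $[-\pi/2,\pi/2]$ for every cycle $C$.

We use induction on the number of non-tree edges of $C$. The claim is clear if there is only one. If there are at least two, deleting them cuts $C$ into several arcs. Some tree path joins two different arcs and has no interior node on $C$. This path splits $C$ into two cycles, each with fewer non-tree edges. By induction $|\theta_C|\le\pi$, and $\cos\theta_C\ge0$ then forces $|\theta_C|\le\pi/2$.

**The minimizer.** Let $\varphi$ be the even convex function with $\varphi(0)=0$ and $\varphi'(r)=\sin(\min(r,\pi/2))$ for $r\ge0$. Choose $\omega\in\mathbf R^{\mathcal V}$ minimizing $\sum_ew_e\varphi(r_e)$, where $r_{uv}=\theta_{uv}-\omega_u+\omega_v$.

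By optimality, $w_e\varphi'(r_e)$ is a circulation. It is therefore a combination, with coefficients $t_C>0$, of directed simple cycles along which $r>0$. On each of these cycles $\sum_er_e=\theta_C\le\pi/2$. Hence $|r_e|\le\pi/2$ everywhere, and $\varphi'(r_e)=\sin r_e$.

Pass to the frame of $Z_u=e^{\iota\omega_u}$, and set $\Lambda_u=\sum_vw_{uv}(1-\cos r_{uv})$. Then $\mathsf S$ annihilates constants, and

$$\mathsf S[f]=\sum_{\{u,v\}\in\mathcal E}w_{uv}\Big(\cos r_{uv}\,|f_u-f_v|^2+2\sin r_{uv}\operatorname{Im}(\bar f_uf_v)\Big).$$

**One cycle at a time.** Edges with $r_e=0$ contribute equally to $\mathsf S$ and $\mathsf L$. Orient the other edges so that $r_e>0$. Then $w_e=\sum_{C\ni e}t_C/\sin r_e$. Put $x_e=|f_u-f_v|^2/\sin r_e$. It suffices to prove, for each cycle $C$ of the decomposition, that

$$\sum_{e\in C}x_e\cos r_e+4a\ \ge\ \frac{X}{11},\qquad X=\sum_{e\in C}x_e , \tag{12}$$

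where $a$ is the signed area of the polygon $(f_u)_{u\in C}$.

Suppose first that $r_e\le\pi/4$ on all of $C$. By the Cauchy–Schwarz inequality, the perimeter $\lambda$ of the polygon satisfies $\lambda^2\le\frac\pi2X$. The isoperimetric inequality gives $4|a|\le\lambda^2/\pi\le X/2$. So the left side of (12) is at least $(2^{-1/2}-\frac12)X\ge X/5$.

Otherwise, one edge $e_0$ has $r_{e_0}>\pi/4$, and the other $r_e$ sum to less than $\pi/4$. Let $X'=X-x_{e_0}$, and let $\lambda$ be the length of the polygon without the side $e_0$. Then $\lambda^2\le\frac\pi4X'$. Joining this path to its reflection through the midpoint of $e_0$ gives a closed curve of length $2\lambda$ and signed area $2a$. Hence $4|a|\le2\lambda^2/\pi\le X'/2$, and the left side of (12) is at least $X'/5$. Finally $x_{e_0}\le\sqrt2\,\lambda^2\le1.2X'$, so $X'/5\ge X/11$. ∎

## F. Proof of Theorem 3.3

**Setting.** Pass to the frame of $Z^\circ$. For $s\in[0,1]$, we consider the problem in which $N_e$ is replaced by $\rho I+s(N_e-\rho I)$, still denoted $N_e$. These matrices have mean $\rho I$ and operator norm at most $1$. They are $\sigma$-Lipschitz in $\xi_e$, and their law is invariant under conjugation. We set $N_{vu}=N_{uv}^\top$.

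Let $\mathcal H$ be the space of maps $f:\mathcal V\to\mathbf R^d$ with $f_o=0$, with inner product $\mathsf L[\cdot,\cdot]$. By the variational definition of the resistance, for $f\in\mathcal H$ and any orthonormal basis $(g^a)$ of $\mathcal H$,

$$\|f_u\|^2\le R\,\mathsf L[f],\qquad\sum_a\|g^a_u\|^2\le dR. \tag{13}$$

For $Z\in O(d)^{\mathcal V}$ with $Z_o=I$, put

$$\widetilde N_{uv}=Z_u^\top N_{uv}Z_v,\qquad(\mathsf Sf)_u=\sum_{v\sim u}\widetilde N_{uv}(f_u-f_v).$$

The assignment $Z$ is a critical point of $\sum_{e}\operatorname{tr}\widetilde N_e$ exactly when every $\sum_v\widetilde N_{uv}$ is symmetric, that is, when $\mathsf S$ is symmetric. In that case, let $\widehat{\mathsf S}$ be the operator on $\mathcal H$ that represents the form $\mathsf S$. We write $\Theta=(\widehat{\mathsf S},Z)$, and measure such pairs by the norm $\|\widehat{\mathsf S}\|_{\rm op}+\|Z\|_\infty$.

Let $\operatorname{dev}(s,\xi)$ be the least distance from $\Theta$ to $(\rho\,\mathrm{Id},I)$, over all critical points. By compactness, this function is lower semicontinuous.

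On $\Omega=\{\operatorname{dev}<1/4\}$ we have $\mathsf S\succeq\mathsf L/4$, which for $s=1$ is the desired margin. As in (2), $Z$ is then the unique optimum with $Z_o=I$, and it is non-degenerate. By the implicit function theorem, $\Omega$ is open and $\Theta$ is a $C^1$ function on $\Omega$.

**Derivative of the optimum.** Fix a point of $\Omega$, and differentiate in a direction $\dot\xi$. Write $\dot Z_u=Z_u\phi_u$, with $\phi_u$ skew-symmetric and $\phi_o=0$. Let $D_{uv}=Z_u^\top\dot N_{uv}Z_v$, so that $\sum_e\|D_e\|^2\le\sigma^2\|\dot\xi\|^2$. Then

$$\dot{\widetilde N}_{uv}=D_{uv}-\phi_u\widetilde N_{uv}+\widetilde N_{uv}\phi_v. \tag{14}$$

The sum of (14) over $v$ is symmetric, hence orthogonal to $\phi_u$. Sum this orthogonality relation over $u$, using $\phi_u^\top\phi_u=\phi_u\phi_u^\top$ and $D_{vu}=D_{uv}^\top$. We get

$$\mathsf S[\phi]=\sum_{\{u,v\}\in\mathcal E}\operatorname{tr}\big((\phi_u-\phi_v)^\top D_{uv}\big).$$

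Since $\mathsf S\succeq\mathsf L/4$, it follows that

$$\mathsf L[\phi]^{1/2}\le4\sigma\|\dot\xi\|. \tag{15}$$

From now on, $\dot\xi$ is a standard Gaussian vector. By (13) and (15), each entry of $\phi_u$ is a centered Gaussian variable of variance at most $16\sigma^2R$.

**Derivative of the certificate.** Let $(E_i)$ be an orthonormal basis of the skew-symmetric matrices, and write $\phi_u=\sum_i\phi_u^iE_i$. Split (14) as

$$D'_{uv}+(\widetilde N_{uv}\phi_u-\phi_u\widetilde N_{uv}),\qquad D'_{uv}=D_{uv}+\widetilde N_{uv}(\phi_v-\phi_u).$$

For $f,g\in\mathcal H$, this gives

$$\dot{\mathsf S}[g,f]=\sum_{u}\sum_{v\sim u}g_u^\top D'_{uv}(f_u-f_v)+\sum_i\mathsf L[\phi^ig,\,h^i],\qquad h^i=\widehat{\mathsf S}E_if-E_i\widehat{\mathsf S}f .$$

Take $\mathsf L[f]=1$, so that $\mathsf L[h^i]\le C$. Expand

$$\phi^i_ug_u-\phi^i_vg_v=(\phi^i_u-\phi^i_v)g_u+\phi^i_v(g_u-g_v).$$

Then $\dot{\mathsf S}[g,f]$ is a sum of boundedly many terms of two types:

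$$\text{(I)}\ \ \sum_{(u,v)}g_u^\top\beta_{uv}(h_u-h_v),\qquad\qquad\text{(II)}\ \ \sum_{(u,v)}\phi_v^i\,(g_u-g_v)^\top(h_u-h_v).$$

Here each sum runs over one orientation of the edges. The function $h$ does not depend on $\dot\xi$ and satisfies $\mathsf L[h]\le C$. The matrices $\beta_{uv}$ are linear in $\dot\xi$, with $\sum\|\beta_{uv}\|^2\le C\sigma^2\|\dot\xi\|^2$ by (15).

We sum the variances of these terms over $g=g^a$.

- A term of type (I) has variance at most $C\sigma^2\sum\|g_u\|^2\|h_u-h_v\|^2$. By (13), the sum over $a$ is at most $C\sigma^2R$.
- For type (II), the gradients of the $g^a$ are orthonormal. By Bessel's inequality, the sum of the squares over $a$ is at most $\sum(\phi_v^i)^2\|h_u-h_v\|^2$. Its mean is at most $C\sigma^2R$.

The derivative of $\widehat{\mathsf S}$ is thus a centered Gaussian symmetric operator whose expected square has norm at most $C\sigma^2R$.

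We now use the following bound [23]. A centered Gaussian symmetric matrix of size $m$, whose expected square has norm $v$, has norm larger than $x$ with probability at most $2me^{-x^2/(2v)}$. Combining it with the Gaussian bound on the $\phi_u$, we obtain at every point of $\Omega$

$$\big(\mathbf E\|\dot\Theta\|^p\big)^{1/p}\le C\sigma\sqrt{Rp}\qquad\text{for }p\ge2\log n. \tag{16}$$

**Concentration.** Fix $s$, and *assume* that $\mathbf P(\operatorname{dev}\le1/8)\ge1/2$. Let $\xi'$ be an independent copy of $\xi$, and set $\xi_\vartheta=\xi\cos\vartheta+\xi'\sin\vartheta$. For each $\vartheta$, the position $\xi_\vartheta$ and its velocity are independent standard Gaussian vectors. Put

$$\mathcal I=\int_0^{\pi/2}\mathbf 1_\Omega(\xi_\vartheta)\,\Big\|\frac{d}{d\vartheta}\Theta(\xi_\vartheta)\Big\|\,d\vartheta .$$

Let $p_0=n^{-10}/2$. By (16) and the inequalities of Minkowski and Markov,

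$$\mathbf P(\mathcal I>\epsilon_0)\le p_0,\qquad\text{where }\epsilon_0=C\sigma\sqrt{R\log n}.$$

We choose the constant $c$ of the theorem so that $\epsilon_0\le1/400$.

Suppose that $\operatorname{dev}(\xi)\le1/8$ and $\mathcal I\le\epsilon_0$. Until the arc leaves $\Omega$, we have $\operatorname{dev}\le1/8+\epsilon_0$. By lower semicontinuity, the arc therefore never leaves $\Omega$, and $\|\Theta(\xi')-\Theta(\xi)\|\le\epsilon_0$. By Fubini's theorem, we can fix a value of $\xi$ with $\operatorname{dev}(\xi)\le1/8$ for which $\Theta_1=\Theta(\xi)$ satisfies

$$\mathbf P\big(\Omega,\ \|\Theta-\Theta_1\|\le\epsilon_0\big)\ge1-2p_0. \tag{17}$$

**Locating the center.** Conjugating all the $N_e$ by the same orthogonal matrix preserves their law and the event $\Omega$, and acts isometrically on $\Theta$. So (17) also holds for every conjugate of $\Theta_1$. Any two of these events intersect, hence every conjugate is within $2\epsilon_0$ of $\Theta_1$.

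Let $\overline\Theta$ be the Haar average of the conjugates. The event

$$\Omega'=\Omega\cap\{\|\Theta-\overline\Theta\|\le3\epsilon_0\}$$

is invariant under conjugation and has probability at least $1-2p_0$.

The second component of $\overline\Theta$ consists of positive multiples of $I$. The orthogonal matrix closest to such a multiple is $I$. Hence, on $\Omega'$,

$$\|Z-I\|_\infty\le6\epsilon_0. \tag{18}$$

By invariance, $\mathbf E(\widetilde N_{uv}\mid\Omega')=c_{uv}I$ with $c_{uv}=c_{vu}$. By (18) and $\|N_e\|_{\rm op}\le1$, we have $|c_{uv}-\rho|\le12\epsilon_0+4p_0$. So $\mathbf E(\mathsf S\mid\Omega')$ is the scalar Laplacian with weights $c_{uv}$, and

$$\|\mathbf E(\widehat{\mathsf S}\mid\Omega')-\rho\,\mathrm{Id}\|_{\rm op}\le12\epsilon_0+4p_0 .$$

On $\Omega'$, the operator $\widehat{\mathsf S}$ is within $6\epsilon_0$ of this conditional mean. Altogether, $\operatorname{dev}\le24\epsilon_0+4p_0<1/8$ on $\Omega'$. We have proved that, for every $s$,

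$$\mathbf P(\operatorname{dev}\le1/8)\ge1/2\quad\Longrightarrow\quad\mathbf P(\operatorname{dev}<1/8)\ge1-n^{-10}. \tag{19}$$

**Continuity.** Consider the set of $s\in[0,1]$ for which the left side of (19) holds.

- It contains $0$, where $\operatorname{dev}=0$.
- It is closed, by Fatou's lemma, because $\{\operatorname{dev}\le1/8\}$ is closed in $(s,\xi)$.
- It is open, by (19) and Fatou's lemma, because $\{\operatorname{dev}<1/8\}$ is open.

So it contains $s=1$. On the corresponding event $\Omega'$, which has probability at least $1-n^{-10}$, the connection has margin $1/4$ and (18) holds. ∎
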